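\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Dn}{\mathcal{D}_n}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\cp}[1]{\langle #1\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{When Experience Replay Reduces Variance:\\ Finite-Sample Formulas and Sharp Replay Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Experience replay can be modeled as an average of estimates computed on $B$ random batches of size $k$ from a buffer of size $n$. The existing guarantee for this model says that replay raises the variance by at most $o(1)$, which leaves open whether it ever lowers it. We prove finite-sample variance formulas that hold for every $k\le n$ and every $B$, with or without replacement, and allow the data to have infinite variance. They show that replay damps observations whose leverage exceeds $k$. For data with tail index $\alpha\in(1,2)$ and bounded predictions, replay without replacement asymptotically multiplies the variance by $(k/n)^{2-\alpha}\{1+(n/k-1)/B\}$. The gain can thus be polynomial in $n$, and replay attains the minimax rate in mean squared error where the full-sample estimator does not. We also find the exact gain for lighter tails. For $k=o(n)$, the replay ratio at which a gain begins has order $(n/k)^{\alpha-1}$ if $1<\alpha<2$, order $nk^{\alpha-3}$ if $2<\alpha<3$, and order $n$ under a finite third moment. The results apply to Least-Squares Temporal Difference (LSTD) learning and to kernel ridge regression.
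\end{abstract}

\section{Introduction}\label{sec:intro}

Experience replay, which trains on batches drawn repeatedly from a store of past data, is a standard way to stabilize reinforcement learning \citep{lin,mnih}. \citet{han} proposed to study it through resampled $U$- and $V$-statistics. For a class of estimators that includes LSTD \citep{bb} and kernel ridge regression, their main theorems compare the replay estimator $\hat\theta$ with the full-sample estimator $\tilde\theta_n$. Under $n/(Bk)\to0$ and further conditions, including $k=o(n^{1/4})$ for sampling with replacement, they conclude that
\begin{equation}\label{eq:han}
\liminf_{n\to\infty}\,[\Var(\tilde\theta_n)-\Var(\hat\theta)]\ge0 .
\end{equation}
Both variances tend to zero, so \eqref{eq:han} determines neither the sign nor the size of their difference. In this paper we determine both.

Work on bagging suggests that there is little to gain. For smooth estimating equations with enough moments and $k=o(n)$, resampling multiplies the asymptotic variance by $1+n/(Bk)$ \citep{zou,gao}. Any benefit is then a second-order effect of either sign \citep{ch,bs,fh}. For the sample variance, \citet{mih} showed that the benefit needs at least of order $n$ batches. The first-order gains of \citet{by} come from discontinuous decision rules, whereas our estimators are smooth near the target. The limit theorems of \citet{zhou} and the exact decomposition of \citet{su} cover general learners. They are stated in terms of variance components of the size-$k$ learner, and so do not by themselves compare replay with the size-$n$ learner.

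We show that smooth estimators can gain at first order, and that the cause is leverage. \citet{grand} observed in experiments that bagging evens out the influence of high-leverage points, and \citet{sbw} proved a related stability guarantee. Our main theorems turn this observation into a variance formula. Up to an explicit error term, the variance under replay is that of a sample mean whose influence function is damped at level $k$. Without replay, the damping occurs only at level $n$.

Table~\ref{tab:phase} lists the consequences. Each threshold $B^*$ is sharp: for any fixed $\delta>0$ and large $n$, replay strictly lowers the variance if $B\ge(1+\delta)B^*$, and strictly raises it if $B\le(1-\delta)B^*$. The condition $B\gg n/k$ behind \eqref{eq:han} is more than is needed in the first row and is not sufficient in the other two. The last row is close in spirit to the second-order results cited above. To our knowledge, the finite-sample formulas and the first two rows are new.

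\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Data & Variance ratio at $B=\infty$ & Threshold $B^*$\\
\midrule
Tail index $1<\alpha<2$ & $(k/n)^{2-\alpha}$ & $(n/k)^{\alpha-1}$\\
Tail index $2<\alpha<3$ & $1-(I'/\sigma^2)\,k^{2-\alpha}$ & $(\sigma^2/I')\,nk^{\alpha-3}$\\
Finite third moment & $1-(\Gamma/\sigma^2)\,k^{-1}$ & $(\sigma^2/\Gamma)\,n$\\
\bottomrule
\end{tabular}
\caption{Leading terms of the variance with replay divided by the variance without it, for both sampling schemes, when $k\to\infty$ and $k=o(n)$. Hypotheses and constants are in Theorems~\ref{thm:heavy} and~\ref{thm:light}. The constants are taken to be positive. If $I'<0$ or $\Gamma<0$, no $B$ gives a gain.}
\label{tab:phase}
\end{table}

We draw two further conclusions. Under heavy tails the gain survives the bias, and replay attains the minimax rate in mean squared error. Moreover, if the buffer is reshuffled and read in passes, the budget $B\gg n/k$ delivers the whole gain in all three rows.

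Section~\ref{sec:back} sets up the model. Section~\ref{sec:main} states the results and their applications, Section~\ref{sec:num} evaluates them in examples, and Section~\ref{sec:conc} concludes. The proofs are in the Appendix.

\section{Background}\label{sec:back}

\paragraph{Experience Replay.}
The buffer $\Dn=\{Z_1,\dots,Z_n\}$ consists of i.i.d.\ observations. Independently of the buffer and of each other, we draw $B$ batches of size $k\le n$. The number $B$ is the replay ratio. A batch is described by its counts $N=(N_1,\dots,N_n)$, where $N_i$ is the number of times it contains $Z_i$. We allow $B=\infty$, meaning the conditional expectation given $\Dn$.

\paragraph{Connection to Resampled Statistics.}
Averaging over batches gives a resampled $U$-statistic if each batch is drawn uniformly without replacement, and a resampled $V$-statistic if it is drawn uniformly with replacement. To treat both, let $J$ have the law of the multiplicity of the first point drawn, and let it be independent of the data. Thus $J=1$ in the $U$ case and $J\sim1+\mathrm{Bin}(k-1,1/n)$ in the $V$ case. Put
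\[
c=\frac{1-1/B}{n}+\frac1{Bk},\qquad t=\frac{\E J}{k}-\frac1n .
\]
Then $t=1/k-1/n$ in the $U$ case and $t=(1-1/n)/k$ in the $V$ case.

\paragraph{Learning Target.}
Let $g(Z)\in\R^{q\times q}$ and $f(Z)\in\R^q$ be integrable, with $A=\E g(Z)$ invertible. As in \citet{han}, the target and the learner are
\[
\theta=A^{-1}\E f(Z),\qquad h_k(z_1,\dots,z_k)=\Big[\sum_{i=1}^k g(z_i)\Big]^{-1}\sum_{i=1}^k f(z_i).
\]
The solution of a singular system is taken to be $0$. Write $\tilde\theta_n=h_n(Z_1,\dots,Z_n)$.

Fix a $C^\infty$ prediction map $\pi:\R^q\to\R$. We compare $\tilde T=\pi(\tilde\theta_n)$ with the averages $\hat T_U$ and $\hat T_V$ of $\pi(h_k)$ over the batches, and write $\hat T$ for either one. The choice $\pi(x)=v^\top x$ gives the estimators in \eqref{eq:han} in the direction $v$. A bounded $\pi$ describes clipped predictions.

\paragraph{Sensitivity and Stability.}
Let $X=(g(Z),f(Z))$, $\mu=\E X$ and $\xi=X-\mu$. The norm $|\cdot|$ is Euclidean (Frobenius for matrices). For $\mu+y=(a,b)$ define
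\[
H(y)=\pi(a^{-1}b)-\pi(\theta),\qquad \kappa(y)=|a^{-1}|^2+|a^{-1}b|^2,
\]
with $\kappa=\infty$ if $a$ is singular. The error of one batch is $H(W)$, where $W=k^{-1}\sum_iN_i\xi_i$.

Fix any $K>2\kappa(0)$, and call $y$ \emph{stable} if $\kappa(y)\le K$. Fix a smooth $\chi$ with values in $[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty]$. The function $F=\chi(\kappa/K)H$ agrees with $H$ at stable points. For $x>0$ set
\[
\psi_x=xF(\xi/x),\qquad \sigma_x^2=\E\psi_x^2,\qquad \psi=F'(0)\xi,\qquad \sigma^2=\E\psi^2 .
\]
Here $\psi=\nabla\pi(\theta)^\top A^{-1}(f-g\theta)$ is the influence function, and $\psi_x$ is a population version of Tukey's sensitivity curve. The number $\sigma_x^2$ is always finite, while $\sigma^2$ may be infinite.

For example, suppose that $\pi$ is linear, $g$ has rank one, and $f$ lies in its range, as for one LSTD transition. If $x>1$ and $\xi/x$ is stable, the Sherman--Morrison formula gives
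\[
\psi_x=\frac{\psi}{1+(\ell-1)/x},\qquad \ell=\operatorname{tr}(A^{-1}g).
\]
So an observation is damped once its leverage $\ell$ exceeds $x$.

Our error terms involve a truncated moment and the contribution of unstable batches:
\[
m_k=\E\big[|\xi|\min(1,|\xi|/k)\big],\qquad \eta=\E\big[H(W)^2;\ \kappa(W)>K\big],\qquad e=k\big(m_k^2+\eta+\sqrt{m_k\eta}\big).
\]
Let $\tilde\eta$ and $\tilde e$ be their values for the full sample, that is, in the $U$ case with $k=n$. We assume $\eta,\tilde\eta<\infty$, which says only that the variances under comparison exist. In our two main applications $\eta$ is zero or exponentially small.

\section{Main Results}\label{sec:main}

\subsection{Theoretical Guarantees}

In Lemma~\ref{lem:full} and Theorems~\ref{thm:U} and~\ref{thm:V}, the constant $C$ depends only on $q$, $K$, $\pi$ and $\chi$. It does not otherwise depend on the law of the data.

\paragraph{Estimators without Experience Replay.}
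The full-sample estimator is governed by the sensitivity curve at level $n$.

\begin{lemma}\label{lem:full}
For every $n$, we have $|n\Var(\tilde T)-\sigma_n^2|\le C\tilde e$.
\end{lemma}

\paragraph{Estimators with Experience Replay.}
Replay lowers the level from $n$ to $k$.

\begin{theorem}[Variance Formula for $U$-Statistics]\label{thm:U}
For all $1\le k\le n$ and $1\le B\le\infty$,
\[
\Big|\Var(\hat T_U)-\frac{\sigma_k^2}{n}\Big(1+\frac{n/k-1}{B}\Big)\Big|\le C\,c\,e .
\]
\end{theorem}

With replacement, a point drawn $J$ times is damped at level $k/J$. Writing $\E_J$ for expectation over $J$ alone, define
\[
\bar\psi=\E_J\psi_{k/J},\qquad s^2=\E\bar\psi^2,\qquad \tau^2=\E[J\sigma_{k/J}^2].
\]
In the $U$ case these definitions give $s^2=\tau^2=\sigma_k^2$.

\begin{theorem}[Variance Formula for $V$-Statistics]\label{thm:V}
For all $1\le k\le n$ and $1\le B\le\infty$,
\[
\Big|\Var(\hat T_V)-\Big(1-\frac1B\Big)\frac{s^2}{n}-\frac{\tau^2}{Bk}\Big|\le C\,c\,e .
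\]
\end{theorem}

The proofs of \citet{han} use finite second moments of $X$ and the convergence of $n\Var(\tilde\theta_n)$ to the delta-method covariance. In the $V$ case they also assume $h_k\in\mathcal H$, meaning that second moments of $h_k$ are bounded uniformly over $k$ and over patterns of repeated arguments. In that setting our theorems improve \eqref{eq:han} by a factor of $n$.

\begin{corollary}\label{cor:han}
Let $\pi$ be linear, $\E|\xi|^2<\infty$ and $n\Var(\tilde T)\to\sigma^2$. If $k\to\infty$ and $n/(Bk)\to0$, then $n[\Var(\tilde T)-\Var(\hat T_U)]\to0$. The same holds for $\hat T_V$ whenever $k\eta\to0$, and in particular if $h_k\in\mathcal H$ and $k=o(n^{1/3})$.
\end{corollary}

\paragraph{Variance Reduction under Heavy Tails.}
We say that $\xi$ has \emph{tail index} $\alpha$ if
\begin{equation}\label{eq:rv}
x^\alpha\,\E G(\xi/x)\to\int G\,d\nu\qquad(x\to\infty)
\end{equation}
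for all bounded continuous $G$ that vanish near $0$. Here $\nu$ is a nonzero measure on the complement of $\{0\}$, finite outside each neighborhood of $0$. This is multivariate regular variation with a Pareto normalization \citep{res}.

\begin{theorem}[First-Order Variance Reduction]\label{thm:heavy}
Let $\xi$ have tail index $\alpha\in(1,2)$, let $\pi$ be bounded, and suppose that $I=\int H^2d\nu>0$. Then $I<\infty$ and $\Var(\tilde T)\sim I n^{1-\alpha}$. For any $k\to\infty$ with $k\le n$ and any sequence $B$,
\begin{equation}\label{eq:ratio}
\frac{\Var(\hat T_U)}{\Var(\tilde T)}\sim\Big(\frac kn\Big)^{2-\alpha}\Big(1+\frac{n/k-1}{B}\Big).
\end{equation}
The same holds for $\hat T_V$ if $k=o(n)$. Without that restriction,
\begin{equation}\label{eq:ratioV}
\frac{\Var(\hat T_V)}{\Var(\tilde T)}\le(1+o(1))\Big(\frac kn\Big)^{2-\alpha}\Big[\Big(1-\frac1B\Big)\big(\E J^{\alpha/2-1}\big)^2+\frac{n}{Bk}\,\E J^{\alpha-1}\Big].
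\end{equation}
\end{theorem}

No stability assumption is needed here, and the ratio \eqref{eq:ratio} depends on the problem only through $\alpha$. If $B\to\infty$, then \eqref{eq:ratioV} gives a constant-factor gain even at $k=n$, since $J-1$ then converges to a Poisson variable of mean one.

\paragraph{Variance Reduction under Finite Variance.}
Let $\xi'$ be an independent copy of $\xi$, and define
\[
\beta=\E\big[\psi\,F'''(0)[\xi,\xi',\xi']\big],\qquad
\omega=\tfrac12\E\big(F''(0)[\xi,\xi']\big)^2,\qquad
\mathcal G=n[\Var(\tilde T)-\Var(\hat T)].
\]

\begin{theorem}[Exact Gain]\label{thm:light}
Suppose that $\E|\xi|^2<\infty$, $k\to\infty$, $\eta=o(k^{-3})$ and $\tilde\eta=o(n^{-3})$. In the $U$ case suppose also that $\limsup k/n<1$. Then, for any sequence $B$,
\begin{equation}\label{eq:gain}
\mathcal G=\sigma_n^2-s^2-\beta t-\frac{nt}{B}\big(\sigma^2+o(1)\big)+o(1/k).
\end{equation}
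\begin{enumerate}
\item[(a)] If $\xi$ has tail index $\alpha\in(2,3)$ and $k=o(n)$, then
\[
\mathcal G=\big(I'+o(1)\big)k^{2-\alpha}-\big(\sigma^2+o(1)\big)\frac n{Bk},\qquad I'=\int\big[(F'(0)y)^2-F(y)^2\big]\,\nu(dy).
\]
\item[(b)] If $\E|\xi|^3<\infty$, then
\[
\mathcal G=t\Big[\Gamma+o(1)-\big(\sigma^2+o(1)\big)\frac nB\Big],\qquad \Gamma=-\beta-\E\big[\psi\,F''(0)[\xi,\xi]\big].
\]
\end{enumerate}
\end{theorem}

To make $\Gamma$ explicit, suppose that $\pi(x)=v^\top x$ near $\theta$. Put $D=A^{-1}g-\mathrm{Id}$ and $\varepsilon=A^{-1}(f-g\theta)$, with primes for independent copies. Expanding $v^\top(\mathrm{Id}+D)^{-1}\varepsilon$ to third order and polarizing gives
\begin{equation}\label{eq:Gamma}
\Gamma=2\,\E\big[(v^\top\varepsilon)\,v^\top\big(D\varepsilon-D'D'\varepsilon-DD'\varepsilon'-D'D\varepsilon'\big)\big].
\end{equation}
Section~\ref{sec:num} shows that both signs occur.

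\paragraph{Replay by Reshuffling.}
The thresholds in Table~\ref{tab:phase} arise because independent batches use some observations more often than others. Suppose instead that $k$ divides $n$, and draw $M$ independent uniform partitions of the buffer into batches of size $k$. Let $\hat T$ be the average over all $B=Mn/k$ batches. The case $M=1$ is divide-and-conquer averaging \citep{zdw,rn}.

\begin{corollary}\label{cor:shuffle}
For reshuffled replay with any sequence $M\ge1$, the hypotheses of the $U$ case give the following conclusions:
\begin{itemize}
\item in Theorem~\ref{thm:heavy}, $\Var(\hat T)/\Var(\tilde T)\sim(k/n)^{2-\alpha}$;
\item in Theorem~\ref{thm:light}(a), $\mathcal G=(I'+o(1))k^{2-\alpha}$;
\item in Theorem~\ref{thm:light}(b), $\mathcal G=t\,[\Gamma-\omega/M+o(1)]$.
\end{itemize}
\end{corollary}

\paragraph{Mean Squared Error.}
A smaller variance is of little use if the bias cancels it. Under heavy tails, a suitable batch size prevents this.

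\begin{theorem}[Minimax Rate]\label{thm:mse}
Let $\alpha\in(1,2)$ and let $\pi$ be bounded. Let $\mathcal P$ be the class of laws of $X$ with $2\kappa(0)<K$ and $\P(|\xi|>x)\le Lx^{-\alpha}$ for all $x>0$. If $k=\lceil n^{1/\alpha}\rceil$ and $B\ge n/k$, then both $\hat T_U$ and $\hat T_V$ satisfy
\[
\sup_{\mathcal P}\E\big(\hat T-\pi(\theta)\big)^2\le C'n^{-2(\alpha-1)/\alpha},
\]
where $C'$ does not depend on $n$ or $B$. The rate is optimal: if $q=1$, $\pi(x)=x$ on $[-1,1]$, $L\ge1$ and $K>4$, then every estimator has worst-case risk at least $\frac1{18}n^{-2(\alpha-1)/\alpha}$ over $\mathcal P$.
\end{theorem}

In the setting of Theorem~\ref{thm:heavy}, the full-sample estimator has risk at least of order $n^{-(\alpha-1)}$. For $\alpha=3/2$, replay therefore improves the rate from $n^{-1/2}$ to $n^{-2/3}$. The improvement concerns expected squared error. It comes from the rare buffers in which one observation dominates the full-sample fit.

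\subsection{Applications to Machine Learning Problems}\label{sec:app}

The claims in this subsection are verified in Appendix~\ref{app:app}.

\paragraph{Policy Evaluation for MDP.}
Consider tabular off-policy LSTD with discount $\gamma\in[0,1)$. An observation is a transition from state $i$ to state $j$, with reward $Y\in[-1,1]$ and importance weight $w\ge0$. With coordinate vectors $\mathbf e_i$,
\[
g=w\,\mathbf e_i(\mathbf e_i-\gamma\mathbf e_j)^\top,\qquad f=wY\mathbf e_i .
\]
Assume that every state has finite, positive expected weight. Then $h_k$ is bounded, so no clipping is needed for $\pi(x)=v^\top x$. For large $K$, the term $\eta$ is exponentially small in $k$. If $\xi$ has a tail index, the constants of Theorems~\ref{thm:heavy} and~\ref{thm:light}(a) are, respectively,
\begin{equation}\label{eq:II}
I=\int\frac{(F'(0)y)^2}{(1+\ell(y))^2}\,\nu(dy),\qquad I'=\int(F'(0)y)^2\Big[1-\frac1{(1+\ell(y))^2}\Big]\nu(dy).
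\end{equation}
Here $\ell(y)=\operatorname{tr}(A^{-1}y_g)$ for $y=(y_g,y_f)$, and $\ell>0$ holds $\nu$-almost everywhere. So the constants are positive unless $F'(0)y=0$ for $\nu$-almost every $y$, that is, unless extreme transitions have no influence on the prediction.

With one state and $\gamma=0$, this is self-normalized importance sampling. There the order $n^{1-\alpha}$ without replay agrees with known results on self-normalized sums \citep{at}. The damping by $1+(\ell-1)/k$ resembles the explicit weight corrections of \citet{ion} and \citet{met}, but replay produces it without changing the learner.

\paragraph{General Features and Continuous-Time RL.}
LSTD with general features and the PDE-based algorithm of \citet{zhu} both have the form $h_k$ \citep{han}. With clipped predictions, Theorem~\ref{thm:heavy} applies to them under its tail hypotheses, and Theorem~\ref{thm:light}(b) applies whenever $X$ has moments of all orders. Without clipping, nearly singular batches can make the variances infinite, and in that case we claim nothing.

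\paragraph{Kernel Ridge Regression.}
For a feature vector $\Phi\in\R^q$, a response $Y\in[-1,1]$ and a penalty $\lambda>0$, take $g=\Phi\Phi^\top+\lambda\,\mathrm{Id}$ and $f=\Phi Y$. The penalty is charged per observation, so smaller batches are not penalized more heavily. For large $K$ we have $\eta=0$, and $h_k$ is bounded. If $\xi$ has a tail index, then \eqref{eq:II} holds with $\ell>0$. Bounded features fall under Theorem~\ref{thm:light}(b).

\section{Numerical Illustrations}\label{sec:num}

The numbers below are evaluations of our formulas, not simulations. Table~\ref{tab:num} gives the limit in \eqref{eq:ratio} at $k/n=0.3$, a fraction used in the experiments of \citet{han}.

\begin{table}[ht]
\centering
\begin{tabular}{lcccc}
\toprule
 & $B=2$ & $B=10$ & $B=100$ & $B=\infty$\\
\midrule
$\alpha=1.2$ & 0.83 & 0.47 & 0.39 & 0.38\\
$\alpha=1.5$ & 1.19 & 0.68 & 0.56 & 0.55\\
$\alpha=1.8$ & 1.70 & 0.97 & 0.80 & 0.79\\
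\bottomrule
\end{tabular}
\caption{Limit of $\Var(\hat T_U)/\Var(\tilde T)$ when $k/n\to0.3$.}
\label{tab:num}
\end{table}

For light tails, let $q=1$ and $\pi(x)=x$. Let $g=w$ be uniform on $\{1/2,3/2\}$, and let $Y$ be an independent fair sign. In both of the following cases $\eta=0$ for $K\ge8$.

If $f=wY$, then $\sigma^2=5/4$, and \eqref{eq:Gamma} gives $\Gamma=2[\E w^3-(\E w^2)^2]=3/8$. The threshold is $B^*=10n/3$. Hence any $B$ with $n/k\ll B\ll n$ strictly increases the variance for large $n$. Reshuffled replay has $\omega=5/16<\Gamma$, so it lowers the variance with a single pass.

If $f=Y$, then $\Gamma=-2\Var(w)=-1/2$. Replay then strictly increases the variance for large $n$, whatever $B$ is.

\section{Conclusion}\label{sec:conc}

Experience replay lowers the level at which an estimator damps influential observations from the buffer size to the batch size. We proved finite-sample formulas for this effect and derived the size of the gain and the replay ratio it requires. The gain can be polynomial for heavy-tailed data, and it is small or negative for light-tailed data. Our analysis assumes independent observations, which may be whole trajectories, and a fixed dimension. A natural next step is a single Markov trajectory, where extreme observations arrive in clusters.

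\appendix
\section*{Appendix}
Appendix~\ref{app:lem} collects auxiliary lemmas. Appendix~\ref{app:proofs} proves the main results, and Appendix~\ref{app:app} verifies the applications.

\section{Auxiliary Lemmas}\label{app:lem}

Put $\cp y=\min(1,|y|)$ and $\varphi(y)=\min(|y|,|y|^2)$. For integers $j\ge0$,
\[
\cp y^2\le\varphi(y),\qquad \cp{jy}\le j\cp y,\qquad \varphi(jy)\le j^2\varphi(y),\qquad \E\varphi(\xi/k)=m_k/k .
\]
Write $U_i=N_i\xi_i/k$, $W_i=W-U_i$ and $Q=k^{-1}\sum_iN_i^2\ge1$. Given $N$, the $U_i$ are independent and centered. The law of $J$ is the size-biased law of $N_1$, so
\begin{equation}\label{eq:size}
n\,\E G(N_1)=k\,\E[G(J)/J]\qquad\text{whenever }G(0)=0 .
\end{equation}

\begin{lemma}\label{lem:smooth}
The functions $F$ and $F^\circ=1-\chi(2\kappa/K)$ are smooth and vanish at $0$. They and their derivatives of order at most four are bounded by $C$.
\end{lemma}
\begin{proof}
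Where $a$ is invertible, let $\mathcal Y=(a^{-1},a^{-1}b)$, so that $\kappa=|\mathcal Y|^2$. Since
\[
d\mathcal Y=\big(-a^{-1}(da)a^{-1},\ a^{-1}\,db-a^{-1}(da)a^{-1}b\big),
\]
each partial derivative of $\mathcal Y$ is a polynomial in $\mathcal Y$. Both $F$ and $1-F^\circ$ are smooth compactly supported functions of $\mathcal Y$. By the chain rule, so are all their partial derivatives. The bounds involve the law only through $\pi(\theta)$, and $|\theta|^2\le K$. Finally, $\kappa\to\infty$ at singular matrices, so $F$ and $1-F^\circ$ vanish near each of them.
\end{proof}

\begin{lemma}\label{lem:count}
For fixed integers $p\ge1$ and $l\ge0$, we have $\E Q^l\le C_l$ and $\E[N_1^pQ^l]\le C_{p,l}\,k/n$. In particular, each moment of $J$ is bounded.
\end{lemma}
\begin{proof}
In both schemes, a joint falling factorial moment of $N$ of total order $j$ is at most $(k/n)^j$. Since $k\le n$, a monomial of bounded degree in exactly $j$ of the counts therefore has expectation $O((k/n)^j)$. The expansion of $(\sum_iN_i^2)^l$ has $O(n^j)$ terms involving exactly $j$ indices other than $1$. Hence $\E[N_1^p(kQ)^l]\le C(k/n)\sum_{j\le l}k^j$, and likewise $\E(kQ)^l\le C\sum_{j\le l}k^j$. The last claim follows from \eqref{eq:size}.
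\end{proof}

The next bound is of von Bahr--Esseen type.

\begin{lemma}\label{lem:phi}
We have $\sum_i\E[\varphi(U_i)\mid N]\le Qm_k$. Moreover, $\E[\varphi(W)\mid N]$ and $\E[\varphi(W_i)\mid N]$ are at most $5Qm_k$.
\end{lemma}
\begin{proof}
The first claim follows from $\varphi(U_i)\le N_i^2\varphi(\xi_i/k)$. Let $\Lambda(y)=\sqrt{1+|y|^2}-1$. Its gradient and Hessian have operator norm at most one, so
\[
\Lambda(y+u)\le\Lambda(y)+\Lambda'(y)u+2\varphi(u).
\]
Add the $U_i$ one at a time and take conditional expectations. The linear terms vanish, and $\varphi\le(1+\sqrt2)\Lambda$ gives the result.
\end{proof}

We also use the variance drop inequality of \citet{hoef} and \citet{mb}, in the following form.

\begin{lemma}\label{lem:drop}
Let $G$ be a square-integrable function of $(N,\Dn)$ that, given $N$, depends only on the $Z_i$ with $N_i>0$. Then $\Var\E[G\mid\Dn]\le(k/n)\,\E\Var(G\mid N)$.
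\end{lemma}
\begin{proof}
Given $N$, write the orthogonal Hoeffding decomposition $G=\sum_SG_S$ over subsets $S$ of $\{1,\dots,n\}$. For nonempty $S$, the term $G_S$ vanishes unless $N_i>0$ for all $i\in S$, an event of probability at most $k/n$. The $S$-component of $\E[G\mid\Dn]$ is $\E[G_S\mid\Dn]$. By Cauchy--Schwarz, its second moment is at most $(k/n)\E G_S^2$. Sum over nonempty $S$.
\end{proof}

For a function $G$ of $W$, let $\hat G$ be the average of $G(W)$ over the $B$ batches. Thus $\hat T=\pi(\theta)+\hat H$. The batches are conditionally i.i.d.\ given $\Dn$. This yields the identity below \citep[cf.][]{blom}, and Lemma~\ref{lem:drop} yields the inequality:
\begin{equation}\label{eq:blom}
\Var\hat G=\Big(1-\frac1B\Big)\Var\E[G(W)\mid\Dn]+\frac1B\Var G(W)\le ck\,\E G(W)^2 .
\end{equation}

The main step is to approximate $F(W)$ by $\sum_iF(U_i)$. Unlike a linearization, this approximation remains accurate when one observation is very large. Define
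\[
r=F(W)-\sum_iF(U_i),\qquad \Delta(y,u)=F(y+u)-F(y)-F(u),\qquad \delta_i(u)=\E[\Delta(W_i,u)\mid N].
\]

\begin{lemma}\label{lem:batch}
The difference $\E[r\mid N,Z_i]-\delta_i(U_i)$ is a function of $N$ alone, and
\begin{equation}\label{eq:rem}
|\delta_i(u)|\le CQm_k\cp u,\qquad \Var(r\mid N)\le CQ^2m_k^2 .
\end{equation}
Furthermore,
\begin{equation}\label{eq:single}
|\E F(W)|\le Cm_k,\qquad \E F(W)^2\le Cm_k,\qquad |\E F(W)^2-\tau^2/k|\le Cm_k^2 .
\end{equation}
The same statements hold with $F^\circ$ in place of $F$ throughout, including in the definition of $\tau^2$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:smooth}, $|F(y)|\le C\cp y$ and $|F(y)-F'(0)y|\le C\varphi(y)$. By the same lemma, the map $y\mapsto F(y+u)-F(y)$ and its first two derivatives are bounded by $C\cp u$. Hence
\begin{equation}\label{eq:Delta}
|\Delta(y,u)|\le C\cp u\cp y,\qquad \big|\Delta(y,u)-(F'(u)-F'(0))y\big|\le C\cp u\varphi(y).
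\end{equation}

Condition on $N$. The variable $r-\Delta(W_i,U_i)$ does not involve $Z_i$, which proves the first claim. Since $W_i$ is centered, the second bound in \eqref{eq:Delta} and Lemma~\ref{lem:phi} give the bound on $\delta_i$.

The inequality of \citet{es} implies that $\Var r\le\sum_i\E(r-r_i)^2$ whenever each $r_i$ does not involve $Z_i$. Take $r_i=r-\Delta(W_i,U_i)$. Then
\[
\Var(r\mid N)\le C\sum_i\E[\cp{U_i}^2\mid N]\,\E[\cp{W_i}^2\mid N]\le CQ^2m_k^2 .
\]

Still given $N$, Lemma~\ref{lem:phi} shows that $|\E F(W)|$, $\sum_i|\E F(U_i)|$ and $\E F(W)^2$ are at most $CQm_k$. Also,
\[
\Var F(W)=\sum_i\Var F(U_i)+2\sum_i\Cov\big(F(U_i),\delta_i(U_i)\big)+\Var r .
\]
The middle term is at most $CQm_k\sum_i\E\cp{U_i}^2\le CQ^2m_k^2$ in absolute value. Therefore
\[
\E[F(W)^2\mid N]=\sum_i\E[F(U_i)^2\mid N]+O(Q^2m_k^2).
\]
Average over $N$ using Lemma~\ref{lem:count}. By \eqref{eq:size}, $n\E F(U_1)^2=\tau^2/k$, which proves \eqref{eq:single}. Only the properties in Lemma~\ref{lem:smooth} were used, so the proof also covers $F^\circ$.
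\end{proof}

\section{Proofs of Main Results}\label{app:proofs}

\subsection{Proofs of Lemma~\ref{lem:full} and Theorems~\ref{thm:U} and~\ref{thm:V}}
\begin{proof}
We treat both schemes together. Let $\Theta=\E[F(W)\mid\Dn]$ and $R=\E[r\mid\Dn]$. By \eqref{eq:size},
\[
\Theta=\frac1n\sum_i\bar\psi(Z_i)+R .
\]
Since $Z_1$ is independent of $N$, we have $\Cov(\bar\psi(Z_1),R)=\E\Cov(\bar\psi(Z_1),r\mid N)$. Symmetry and Lemma~\ref{lem:batch} then give
\begin{equation}\label{eq:three}
n\Var\Theta=\Var\bar\psi+2n\,\E\Cov\big(\bar\psi(Z_1),\delta_1(U_1)\mid N\big)+n\Var R .
\end{equation}

For the first term, $|\E\bar\psi|=n|\E F(U_1)|\le Cn\,\E[N_1^2]\,m_k/k\le Cm_k$. So $\Var\bar\psi=s^2+O(m_k^2)$.

For the second, $|\bar\psi|\le Ck\cp{\xi/k}$ and $|\delta_1(U_1)|\le CQN_1m_k\cp{\xi_1/k}$. By Cauchy--Schwarz and Lemma~\ref{lem:count}, its absolute value is at most
\[
Cnk\,m_k\,\E[QN_1]\,\E\cp{\xi/k}^2\le Ckm_k^2 .
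\]

The third term is at most $Ckm_k^2$ by Lemmas~\ref{lem:count} and~\ref{lem:drop} and by \eqref{eq:rem}. Thus $n\Var\Theta=s^2+O(km_k^2)$. Combining this with \eqref{eq:blom} and \eqref{eq:single},
\begin{equation}\label{eq:F}
\Var\hat F=\Big(1-\frac1B\Big)\frac{s^2}n+\frac{\tau^2}{Bk}+O(ckm_k^2).
\end{equation}

It remains to replace $F$ by $H$. Since $\E(H(W)-F(W))^2\le\eta$, applying \eqref{eq:blom} to $H-F$ gives
\begin{equation}\label{eq:sd}
\big|(\Var\hat T)^{1/2}-(\Var\hat F)^{1/2}\big|\le(ck\eta)^{1/2}.
\end{equation}
Also $\Var\hat F\le Cckm_k$ by \eqref{eq:blom} and \eqref{eq:single}. Consequently,
\begin{equation}\label{eq:HF}
|\Var\hat T-\Var\hat F|\le Cck\big(\eta+\sqrt{m_k\eta}\big).
\end{equation}
Equations \eqref{eq:F} and \eqref{eq:HF} prove both theorems. Lemma~\ref{lem:full} is Theorem~\ref{thm:U} with $k=n$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:han}}
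\begin{proof}
Since $|\psi_x-\psi|\le C|\xi|\cp{\xi/x}$, we have
\begin{equation}\label{eq:psi}
|\psi_{k/J}-\psi|\le CJ|\xi|\cp{\xi/k}.
\end{equation}
If $\E|\xi|^2<\infty$ and $k\to\infty$, dominated convergence therefore gives
\begin{equation}\label{eq:L2}
km_k\le\E|\xi|^2,\qquad \E(\bar\psi-\psi)^2\to0,\qquad \tau^2=\sigma^2\E J+o(1).
\end{equation}
If also $k\eta\to0$, then $e\to0$, and Theorems~\ref{thm:U} and~\ref{thm:V} give $n\Var\hat T\to\sigma^2$.

We now check that $k\eta\to0$. The variables $S_k=\sqrt k\,(\pi(\tilde\theta_k)-\pi(\theta))$ converge in law to $\mathcal N(0,\sigma^2)$, and $\Var S_k\to\sigma^2$. The sequence $S_k-\E S_k$ is tight and uniformly integrable. Hence $\E S_k$ is bounded and each of its limit points is zero. So $\E S_k^2\to\sigma^2$, and $S_k^2$ is uniformly integrable. By the law of large numbers, a batch drawn without replacement is unstable with probability tending to zero. Thus $k\eta\to0$ in the $U$ case.

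In the $V$ case, a batch has a repeated index with probability at most $k^2/n$, and is an i.i.d.\ sample otherwise. If $h_k\in\mathcal H$, repeated indices add $O(k^3/n)$ to $k\eta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:heavy}}
We first record a consequence of \eqref{eq:rv} that is valid for any $\alpha$. It implies $\P(|\xi|>x)\le Lx^{-\alpha}$ for some $L$ and all $x>0$. Hence \eqref{eq:rv} extends to continuous $G$ with
\begin{equation}\label{eq:ext}
|G(y)|\le C\min(|y|^{p_1},|y|^{p_2}),\qquad 0\le p_1<\alpha<p_2 .
\end{equation}
Indeed, the regions $|y|<\delta$ and $|y|>1/\delta$ contribute $O(\delta^{p_2-\alpha}+\delta^{\alpha-p_1})$ to either side, uniformly in $x$.

\begin{proof}
For $1<\alpha<2$, integrating the tail bound gives
\begin{equation}\label{eq:mk}
m_k\le L\Big(\frac2{2-\alpha}+\frac1{\alpha-1}\Big)k^{1-\alpha}.
\end{equation}
So $km_k^2=o(k^{2-\alpha})$. Since $H$ is bounded and is smooth near $0$, we have $|H(y)|\le C\cp y$, and hence $I<\infty$.

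First fix $K$, and let $I_K=\int F^2d\nu$. By \eqref{eq:ext}, $x^{\alpha-2}\sigma_x^2\to I_K$. This quantity is also bounded over $x>0$. The moments of $J$ are bounded, so
\begin{equation}\label{eq:tau}
\tau^2=k^{2-\alpha}\big(I_K\E J^{\alpha-1}+o(1)\big),\qquad
s\le\E\sigma_{k/J}=k^{1-\alpha/2}\big(I_K^{1/2}\,\E J^{\alpha/2-1}+o(1)\big),
\end{equation}
where the inequality is Minkowski's. The same inequality gives $|s-\sigma_k|\le Ck^{1-\alpha/2}\P(J>1)$. In the $U$ case, and in the $V$ case with $k=o(n)$, it follows that $s^2$ and $\tau^2$ both equal $(I_K+o(1))k^{2-\alpha}$.

Next we bound $\eta$. The function $F^\circ$ equals $1$ at unstable points and vanishes where $\kappa\le K/2$. Apply Lemma~\ref{lem:batch} and the first formula in \eqref{eq:tau} to $F^\circ$. Since $\E J^{\alpha-1}\le\E J\le2$,
\begin{equation}\label{eq:eta}
\limsup k^{\alpha-1}\eta\le2\|H\|_\infty^2\,\nu\{\kappa>K/2\}.
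\end{equation}

The singular set $S=\{\kappa=\infty\}$ is $\nu$-null. To see this, note that $x\mapsto\det(A+xy_g)$ is a nonzero polynomial, so each ray from $0$ meets $S$ in finitely many points. By \eqref{eq:rv}, $\nu(S/x)=x^\alpha\nu(S)$. Fubini's theorem gives
\[
\nu(S)\int_1^2x^\alpha dx=\int\!\!\int_1^2\mathbf 1\{xy\in S\}\,dx\,\nu(dy)=0 .
\]
The sets $\{\kappa>K/2\}$ have finite measure and decrease to $S$ as $K\to\infty$. So the right side of \eqref{eq:eta} tends to zero. Dominated convergence also gives $I_K\to I$.

Now divide \eqref{eq:F} by $ck^{2-\alpha}$ and \eqref{eq:sd} by its square root. Let $n\to\infty$ and then $K\to\infty$. This order is permissible because neither \eqref{eq:sd} nor \eqref{eq:eta} has an unspecified constant depending on $K$. In the $U$ case, and in the $V$ case with $k=o(n)$, we obtain $\Var\hat T\sim Ick^{2-\alpha}$. Taking $k=n$ in the $U$ case gives $\Var\tilde T\sim In^{1-\alpha}$, and \eqref{eq:ratio} follows.

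For general $k$, the same limits with \eqref{eq:tau} give \eqref{eq:ratioV}. The error there is relative, because $\P(J=1)\ge(1-1/n)^{n-1}\ge1/3$ shows that the bracket in \eqref{eq:ratioV} lies between $nc/9$ and $2nc$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:light}}
In this subsection constants may depend on the law of $X$, and every $o(1)$ is deterministic. We first refine \eqref{eq:three}.

\begin{lemma}\label{lem:second}
If $\E|\xi|^2<\infty$ and $k\to\infty$ with $k\le n$, then
\[
n\Var\Theta=s^2+\beta\,\E J/k+\omega/n+o(1/k).
\]
\end{lemma}
\begin{proof}
We have $\E[|W_i|^2\mid N]\le CQ/k$ and $\E[|U_i|^2\mid N]\le CN_i^2/k^2$. We claim that also
\begin{equation}\label{eq:ui}
\E[|U_i|^2\cp{U_i}\mid N]\le o(1)N_i^3/k^2,\qquad \E[|W_i|^2\cp{W_i}\mid N]\le o(1)Q^2/k .
\end{equation}
The first bound follows from dominated convergence. For the second, split each $\xi_j$ according to whether $|\xi_j|\le k^{1/12}$, and center both parts. This gives $W_i=W^{\le}+W^{>}$ and $|W_i|^2\cp{W_i}\le8|W^\le|^3+4|W^>|^2$. A fourth-moment bound for $W^{\le}$ and a second-moment bound for $W^>$ give
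\[
\E[|W^\le|^3\mid N]\le Ck^{1/4}(Q/k)^{3/2},\qquad \E[|W^>|^2\mid N]\le(Q/k)\,\E\big[|\xi|^2;|\xi|>k^{1/12}\big].
\]
This proves \eqref{eq:ui}. Next, Taylor's formula and Lemma~\ref{lem:smooth} give
\begin{align}
\big|\Delta(y,u)-F''(0)[y,u]\big|&\le C|u||y|(\cp u+\cp y),\label{eq:T2}\\
\big|\Delta(y,u)-(F'(u)-F'(0))y-\tfrac12F'''(0)[u,y,y]\big|&\le C|u||y|^2(\cp u+\cp y).\label{eq:T3}
\end{align}

We treat the terms of \eqref{eq:three} in turn. The first is $s^2+O(k^{-2})$.

For the second, let $Q_1=k^{-1}\sum_{i\ge2}N_i^2$. By \eqref{eq:ui} and \eqref{eq:T3},
\[
\delta_1(U_1)=\frac{N_1Q_1}{2k^2}\,\E\big[F'''(0)[\xi_1,\xi',\xi']\mid\xi_1\big]+\rho,\qquad \E[\rho^2\mid N]^{1/2}\le o(1)\frac{N_1^2Q^2}{k^2}.
\]
By Cauchy--Schwarz, \eqref{eq:L2} and Lemma~\ref{lem:count}, the second term of \eqref{eq:three} equals
\[
nk^{-2}\,\E[N_1Q_1]\,(\beta+o(1))+o(1/k).
\]
The quantity $(n/k)\E[N_1Q_1]$ is $1-1/k$ in the $U$ case. In the $V$ case it is $(1-1/n)(1-1/k)(1+(k-2)/n)$. Both equal $\E J+O(1/k)$, so the second term is $\beta\,\E J/k+o(1/k)$.

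For the third, let $r_2=\sum_{i<j}F''(0)[U_i,U_j]$. The Efron--Stein inequality, \eqref{eq:ui} and \eqref{eq:T2} give
\begin{align*}
\E\Var(r-r_2\mid N)&\le C\sum_i\E\big[|U_i|^2|W_i|^2(\cp{U_i}+\cp{W_i})\big]\\
&\le o(1)\,nk^{-3}\,\E[N_1^3Q^2]=o(k^{-2}).
\end{align*}
By Lemma~\ref{lem:drop}, $\Var\E[r-r_2\mid\Dn]=o(1/(nk))$. Moreover,
\[
\E[r_2\mid\Dn]=\frac{\E[N_1N_2]}{k^2}\sum_{i<j}F''(0)[\xi_i,\xi_j],\qquad \frac{\E[N_1N_2]}{k^2}=\frac{1+O(1/k)}{n^2}.
\]
The summands are uncorrelated, so this variable has variance $(\omega+o(1))/n^2$. Cauchy--Schwarz and $k\le n$ now give $n\Var R=\omega/n+o(1/k)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:light}]
The hypotheses ensure that $kt$ is bounded away from zero. By \eqref{eq:single}, \eqref{eq:L2} and Lemma~\ref{lem:second},
\[
\Var F(W)-\Var\Theta=t(\sigma^2+o(1)).
\]
By \eqref{eq:HF}, $n|\Var\hat T-\Var\hat F|\le(1+n/(Bk))\,o(1/k)$. Hence \eqref{eq:blom} yields
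\[
n\Var\hat T=s^2+\frac{\beta\,\E J}k+\frac\omega n+\frac{nt}B(\sigma^2+o(1))+o(1/k).
\]
For the full sample, Lemma~\ref{lem:second} and \eqref{eq:HF} give
\begin{equation}\label{eq:fullsecond}
n\Var\tilde T=\sigma_n^2+(\beta+\omega)/n+o(1/n).
\end{equation}
Subtracting proves \eqref{eq:gain}.

(a) The integrand of $I'$ satisfies \eqref{eq:ext} with $p_1=2$ and $p_2=3$. So $\sigma^2-\sigma_x^2=(I'+o(1))x^{2-\alpha}$. By \eqref{eq:psi} and $\E[J;J>1]\le2k/n$, we have $|\bar\psi-\psi_k|\le C(k/n)|\xi|\cp{\xi/k}$. Therefore
\[
|s^2-\sigma_k^2|\le C(k/n)\,\E\big[|\xi|^2\cp{\xi/k}\big]=o(k^{2-\alpha}).
\]
Both $n^{2-\alpha}$ and $1/k$ are $o(k^{2-\alpha})$, and $t\sim1/k$. Substituting in \eqref{eq:gain} proves (a).

(b) Taylor's formula gives
\[
\Big|\bar\psi-\psi-\frac{\E J}{2k}F''(0)[\xi,\xi]\Big|\le\frac Ck|\xi|^2\cp{\xi/k},
\]
and \eqref{eq:psi} gives $(\bar\psi-\psi)^2\le Ck^{-1}|\xi|^3\cp{\xi/k}$. By dominated convergence,
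\[
s^2=\sigma^2+\frac{\E J}k\,\E\big[\psi F''(0)[\xi,\xi]\big]+o(1/k).
\]
The same formula holds for $\sigma_n^2$ with $1/n$ in place of $\E J/k$. Substituting in \eqref{eq:gain} proves (b).
\end{proof}

\subsection{Proof of Corollary~\ref{cor:shuffle}}
\begin{proof}
One pass averages $n/k$ independent copies of $\pi(\tilde\theta_k)$. Its conditional mean given $\Dn$ is $\hat T_U$ with $B=\infty$, which we denote by $T_\infty$. The passes are conditionally independent, so
\[
n\Var\hat T=\Big(1-\frac1M\Big)n\Var T_\infty+\frac1M\,k\Var\pi(\tilde\theta_k).
\]
Under Theorem~\ref{thm:heavy}, both $n\Var T_\infty$ and $k\Var\pi(\tilde\theta_k)$ are asymptotic to $Ik^{2-\alpha}$. Under Theorem~\ref{thm:light}, Lemma~\ref{lem:second}, \eqref{eq:HF}, and \eqref{eq:fullsecond} at sample size $k$ give
\[
k\Var\pi(\tilde\theta_k)-n\Var T_\infty=\omega t+o(1/k).
\]
Combine this with Theorem~\ref{thm:light} at $B=\infty$.
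\end{proof}

\subsection{Proof of Theorem~\ref{thm:mse}}
\begin{proof}
The map $\mathcal Y$ of Lemma~\ref{lem:smooth} has a bounded derivative where $\kappa\le K$, and $|\mathcal Y|<\sqrt{K/2}$ at $y=0$. So the stable set contains a ball about $0$ whose radius depends only on $q$ and $K$. Since $H$ is bounded, $|H(y)-F(y)|\le C\cp y^2$ uniformly over $\mathcal P$.

Lemma~\ref{lem:phi} and \eqref{eq:single} then show that $|\E H(W)|$ and $\E H(W)^2$ are at most $Cm_k$. If $B\ge n/k$, then $c\le2/n$. By \eqref{eq:blom} and \eqref{eq:mk},
\[
\E\big(\hat T-\pi(\theta)\big)^2\le C\Big(\frac{km_k}n+m_k^2\Big)\le C'\Big(\frac{k^{2-\alpha}}n+k^{2-2\alpha}\Big).
\]
For $k=\lceil n^{1/\alpha}\rceil$, both terms have order $n^{-2(\alpha-1)/\alpha}$.

For the lower bound we adapt the usual two-point argument for heavy-tailed means \citep[see][]{dev}. Under $P_\pm$, let $X=(n^{1/\alpha},\pm n^{1/\alpha})$ with probability $1/(2n)$, and let $X=(1,0)$ otherwise. Then $A\in[1,3/2]$ and $\kappa(0)\le2$. At the common point $|\xi|\le1$, and at the rare point $|\xi|\le\sqrt2\,n^{1/\alpha}$. So $\P(|\xi|>x)\le x^{-\alpha}$ for all $x>0$, and both laws belong to $\mathcal P$.

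The targets are $\pm\theta_+$ with $n^{1/\alpha-1}/3\le\theta_+\le1$. Under either law, the buffer contains only the common point with probability $(1-1/(2n))^n\ge1/2$. Any output $T$ on that buffer satisfies $\frac12[(T-\theta_+)^2+(T+\theta_+)^2]\ge\theta_+^2$. The worst-case risk is therefore at least $\theta_+^2/2\ge\frac1{18}n^{-2(\alpha-1)/\alpha}$.
\end{proof}

\section{Verification of the Applications}\label{app:app}

\paragraph{Tabular LSTD.}
Consider a nonnegative mixture $(a,b)$ of pairs $(g,f)$ that gives weight $d_i>0$ to each state $i$. Then $a=\operatorname{diag}(d)(\mathrm{Id}-\gamma P)$ for a stochastic matrix $P$, and $|b_i|\le d_i$. Hence
\[
\|a^{-1}\|_\infty\le\frac1{(1-\gamma)\min_id_i},\qquad \|a^{-1}b\|_\infty\le\frac1{1-\gamma}.
\]
If some $d_i=0$, then $a$ is singular and $h_k=0$. So a linear $\pi$ can be replaced by a bounded smooth one without changing any estimator.

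For large $K$, the mixture is stable whenever each $d_i$ is at least half its population value $d_i^*$. Truncate the weights at a level that retains $3/4$ of each $d_i^*$. By Hoeffding's inequality, the truncated buffer averages are at least $5d_i^*/8$ except with probability exponentially small in $n$. Conditionally on this event, a second application shows that the batch averages are at least $d_i^*/2$ except with probability exponentially small in $k$. The inequality holds with or without replacement, so this bounds $\eta$ in both schemes.

The measure $\nu$ is carried by the closed cone of pairs $y=(w\mathbf e_i(\mathbf e_i-\gamma\mathbf e_j)^\top,wY\mathbf e_i)$. These points are stable, because adding $y$ to $\mu$ only increases the weights. Write $A=\operatorname{diag}(d^*)(\mathrm{Id}-\gamma P^*)$ and $G=(\mathrm{Id}-\gamma P^*)^{-1}$. The expected discounted number of visits to $i$ is largest when starting from $i$, so $G_{ji}\le G_{ii}$. Thus, for $w>0$,
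\[
\ell(y)=w\,(G_{ii}-\gamma G_{ji})/d_i^*>0 .
\]
The Sherman--Morrison formula gives
\[
F(y)=H(y)=v^\top(A+y_g)^{-1}(y_f-y_g\theta)=\frac{F'(0)y}{1+\ell(y)},
\]
which proves \eqref{eq:II}.

\paragraph{General Features.}
Suppose that $X$ has moments of all orders. The Marcinkiewicz--Zygmund inequality gives $\E[|W|^{2p}\mid N]\le C_p(Q/k)^p$ for every integer $p\ge1$. A neighborhood of $0$ is stable. If $\pi$ is bounded, Markov's inequality and Lemma~\ref{lem:count} therefore give $\eta=O(k^{-p})$ and $\tilde\eta=O(n^{-p})$ for every $p$.

\paragraph{Kernel Ridge Regression.}
Every batch average of $g$ dominates $\lambda\,\mathrm{Id}$. Comparing the ridge objective at $h_k$ with its value at $0$ gives $\lambda|h_k|^2\le1$. So $\kappa(W)\le q/\lambda^2+1/\lambda$, and $\eta=0$ for large $K$.

Since $|f|\le|\Phi|$ while $|g|\ge|\Phi|^2$, the measure $\nu$ is carried by the pairs $y=(uu^\top,0)$ with $u\ne0$. At such a pair $\kappa(y)\le(q+|\E f|^2)/\lambda^2$, so it is stable for large $K$. Moreover $\ell(y)=u^\top A^{-1}u>0$. The Sherman--Morrison formula again gives \eqref{eq:II}.

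\end{document}
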